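# An axiomatic classification of approximate solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho, Patrone and Tijs showed that their rationality axioms, together with translation and multiplication invariance, leave no room for approximate solutions in vector optimization. We replace multiplication invariance by a weaker requirement: two successive approximations, in any units, must amount to one approximation in suitable units.

For the componentwise order on $\mathbb R^n$, when an alternative is judged only against those that dominate it, we find all the nontrivial solution maps with this property, up to boundary points. An alternative is discarded when it can be improved by a sum of $k\le n$ gains, each with a weighted Nash product above a threshold, where the $k$ weight vectors are linearly independent. Loridan's $\epsilon$-efficiency and the single Nash product are the extreme cases, and we characterize each of them.

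We also study common changes of unit. For polyhedral cones, additivity of the tolerance forces the approximate solutions of convex problems to be almost optimal points of weighted sums. For any ordering cone, the additive solutions that satisfy a weak locality axiom correspond bijectively to the continuous nonnegative functions on the set of weights.

**Key words:** vector optimization, approximate solution, axiomatization, Nash product.

**MSC:** 90C29, 91B06

## 1 Introduction

A von Neumann–Morgenstern utility has no natural unit, whereas an $\varepsilon$-optimal solution seems to need one. Norde, Patrone and Tijs [18] turned this conflict into an impossibility theorem for scalar problems. They also showed that, once invariance under multiplication is given up, simple axioms lead to the usual $\varepsilon$-optimal solutions.

Miglierina, Molho, Patrone and Tijs [15] extended the impossibility theorem to vector optimization. A solution map that satisfies their axioms either selects only weakly efficient points or selects everything. The positive half of the scalar theory is harder to extend, because there are many competing definitions. The oldest is the $\epsilon$-efficiency of Kutateladze [13] and Loridan [14], and others are compared in [10]. Co-radiant sets [9] and improvement sets [7] unify many of them, but these theories postulate the form of the solution. As far as we know, no classification has been derived from axioms like those of [15].

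The scalar case suggests what to ask. A fixed tolerance $\varepsilon$ does not survive a change of unit, but the *notion* of $\varepsilon$-optimality does: any two tolerances are related by a change of unit, and tolerances can be added. We ask which notions of approximate solution have these properties when each objective has its own unit.

Our main result, Theorem 5.3, answers this question for the componentwise order, under the other axioms of [15] and a locality condition. Apart from the map that selects everything, and up to boundary points, the solutions are

$$\sigma(S)=\{x\in S:(x+\operatorname{int}E)\cap S=\varnothing\},\qquad E=\mathbb R^n_++\sum_{j=1}^k\Big\{y\in\mathbb R^n_+:\prod_{i=1}^n y_i^{\alpha_{ji}}\ge\varepsilon_j\Big\},$$

where $\alpha_1,\dots,\alpha_k$ are linearly independent probability vectors and $\varepsilon_j>0$. For $k=0$ this is weak efficiency. For the $n$ unit vectors it is Loridan's notion. For $k=1$, a point $x$ is an approximate solution when bargaining with $x$ as disagreement point cannot produce a Nash product ([17], [12]) larger than $\varepsilon_1$. The axioms mention neither pairwise comparisons, nor convexity, nor products.

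The proof regards the removal of the approximate solutions as a motion of the frontier. Motions of this kind are well studied. Alvarez, Guichard, Lions and Morel [1] and Biton [4] derive partial differential equations from axioms on monotone semigroups, including regularity assumptions. Barles and Souganidis [3] and Chatterjee and Souganidis [6] prove that rescaled iterates of monotone maps converge to solutions of such equations. Section 4 adapts these ideas to our axioms, with a direct proof.

In Section 2 we state the axioms and discuss some examples. In Section 3 we determine the additive solutions on convex problems, for polyhedral cones and without any locality assumption. In Section 4 we classify the additive and weakly local solutions on all problems, for any ordering cone. In Section 5 we allow independent changes of units and prove the main theorem.

## 2 Approximate solutions and tolerances: axioms and examples

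Let $P\subset\mathbb R^n$ be a closed, convex, pointed cone with nonempty interior, and write $x\le y$ when $y-x\in P$. Let $B$ be the closed Euclidean unit ball. We fix $e\in\operatorname{int}P$ with $B\subset e-P$. When $P=\mathbb R^n_+$ we take $e=(1,\dots,1)$ and denote the unit vectors by $e_i$. The set of *weights* is

$$\Delta=\{p\in P^*:p\cdot e=1\},$$

where $P^*$ is the positive polar cone. It is compact and contained in $B$.

Let $\mathcal S$ be the collection of the nonempty closed sets that are bounded from above, that is, contained in some $a-P$. Let $\mathcal C$ consist of the sets $C\in\mathcal S$ that are comprehensive, that is, $C-P=C$. For $p\in P^*$ we put $s_C(p)=\sup_{x\in C}p\cdot x$.

We use three elementary facts.

* **(F1)** The sum of two sets of $\mathcal S$ belongs to $\mathcal S$, because order intervals are compact. In particular $S-P\in\mathcal C$ for $S\in\mathcal S$.
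* **(F2)** If $M$ is comprehensive and $x\in\operatorname{cl}M$, then $x-te\in\operatorname{int}M$ for all $t>0$. Hence $\operatorname{int}\operatorname{cl}M\subset M\subset\operatorname{cl}\operatorname{int}M$.
* **(F3)** For $R>0$, every $z\in RB-P$ satisfies $z\le Rp/|p|$ for some $p\in\Delta$. To see this, move $z$ in the direction $e$ until it reaches the boundary of $RB-P$, and take a supporting weight $p$ there.

A solution map $\sigma$ selects a subset $\sigma(S)$ of each $S\in\mathcal S$. We call the following conditions from [15] the *basic axioms*.

**NEM** (*non emptiness*) $\sigma(S)\ne\varnothing$.

**WAC** (*weak approximation consistency*) If $x\in\sigma(S)$, $y\in S$ and $x\le y$, then $y\in\sigma(S)$.

**OC** (*order consistency*) $\sigma(S)\subset\sigma(S-P)$.

**CCA** (*Chernoff's choice axiom*) If $S_1\subset S_2$, then $\sigma(S_2)\cap S_1\subset\sigma(S_1)$.

**TI** (*translation invariance*) $\sigma(x+S)=x+\sigma(S)$.

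The remaining axiom of [15] is multiplication invariance, **MI**: $\sigma(\lambda S)=\lambda\sigma(S)$ for $\lambda>0$. We do not assume it. We call $\sigma$ *trivial* if $\sigma(S)=S$ for every $S$.

It is convenient to work with what remains when the approximate solutions are removed. A *residual operator* is a map $\rho:\mathcal C\to\mathcal C$ that preserves inclusions, commutes with translations and satisfies, for some $c\ge0$,

$$C-ce\subset\rho(C)\subset C\qquad\text{for every }C\in\mathcal C.$$

**Lemma 2.1** *Let $\sigma$ be nontrivial and satisfy the basic axioms. Then $\rho(C)=\operatorname{cl}(C\setminus\sigma(C))$ is a residual operator, and*

$$S\setminus\rho(S-P)\subset\sigma(S)\subset S\setminus\operatorname{int}\rho(S-P)\qquad\text{for every }S\in\mathcal S.\tag{1}$$

*Conversely, every residual operator arises in this way from the map $\sigma(S)=S\setminus\operatorname{int}\rho(S-P)$, which satisfies the basic axioms.*

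**Proof.** OC and CCA give $\sigma(S)=S\cap\sigma(S-P)$. By WAC the set $C\setminus\sigma(C)$ is comprehensive, so (1) follows from (F2). By CCA and TI, $\rho$ preserves inclusions and commutes with translations.

Some point is rejected in some set $S\subset a-P$. By CCA it is also rejected in $a-P$. Thus $\rho(-P)$ is nonempty and comprehensive, and it contains $-ce$ for some $c\ge0$. For $y\in C$ we obtain $y-ce\in\rho(y-P)\subset\rho(C)$.

For the converse, $S\setminus\operatorname{int}\rho(S-P)$ contains the nonempty set $\mathrm{WMax}(S,P)=S\setminus\operatorname{int}(S-P)$ of weakly efficient points. The other axioms are immediate, and $\operatorname{cl}\operatorname{int}\rho(C)=\rho(C)$ by (F2). ■

The gap in (1) is the usual choice between "$<\varepsilon$" and "$\le\varepsilon$". To classify solution maps *up to boundary points* means to classify their residual operators.

Let $A$ be a positive number or, when $P=\mathbb R^n_+$, a positive diagonal matrix. The same approximation, expressed in other units, has the residual operator

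$$\rho_A(C)=A\,\rho(A^{-1}C).$$

We write composition as a product. The first two of our axioms take the place of MI.

**AT** (*additive tolerance*) $\rho\rho=\rho_2$.

**UI** (*unit invariance of the notion*, for $P=\mathbb R^n_+$) For all positive diagonal matrices $A,A'$ there is a positive diagonal matrix $A''$ with $\rho_A\rho_{A'}=\rho_{A''}$.

AT says that removing the approximate solutions twice amounts to removing them once with a doubled tolerance. UI says that tolerances can be combined without leaving the family $\{\rho_A\}$.

We also consider two alternative forms of locality.

**IND** (*independence of non-dominating alternatives*) If $x\in\rho(C)$, then $x\in\rho\big((C\cap(x+P))-P\big)$.

**LOC** (*weak locality*) For every $\delta>0$ there is $r>0$ such that, for all $C,D\in\mathcal C$, the conditions $x\in\rho(C)$ and $C\cap(x+rB)\subset D$ imply $x-\delta e\in\rho(D)$.

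Under LOC any alternative may affect the status of $x$, but remote alternatives have little effect.

**Remark 2.2** If a nontrivial $\sigma$ satisfies the basic axioms and MI, then $\rho$ is the identity by [15, Theorem 3.3]. Given the basic axioms, each of the four new axioms is therefore weaker than MI.

In the following examples $P=\mathbb R^n_+$.

1. (*Pairwise solutions*, see [7], [9].) Let $E\subset P$ be nonempty and closed, with $E+P=E$. The map $\sigma(S)=\{x\in S:(x+\operatorname{int}E)\cap S=\varnothing\}$ has the residual operator
$$\beta_E(C)=C-E.$$
This operator satisfies IND, and it satisfies AT when $E$ is convex.

   It also satisfies LOC. Round the points of $E$ up to the grid $\delta\mathbb Z^n$. A subset of $\mathbb N^n$ has finitely many minimal elements (Dickson's lemma), so there is a finite $F\subset E$ such that every $y\in E$ has some $y'\in F$ with $y'\le y+\delta e$. If $x+y\in C$, then $x-\delta e+y'$ lies in $C$, at a distance from $x$ bounded in terms of $E$ and $\delta$.

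2. (See [13], [14].) Loridan's solutions have the residual operator $C\mapsto C-\epsilon$, with $\epsilon\in P\setminus\{0\}$. Here $\rho_A\rho_{A'}=\rho_{A+A'}$, so UI holds.

3. For $\alpha\in\Delta$ and $\varepsilon>0$, put $y^\alpha=\prod_iy_i^{\alpha_i}$, with $0^0=1$, and
$$N(\alpha,\varepsilon)=\{y\in P:y^\alpha\ge\varepsilon\}.$$
A *Nash sum* is a set $E=P+N(\alpha_1,\varepsilon_1)+\dots+N(\alpha_k,\varepsilon_k)$, where $0\le k\le n$ and $\alpha_1,\dots,\alpha_k$ are linearly independent. It is closed and convex, so $\beta_E$ satisfies AT, IND and LOC.

   To check UI, let $a,a'$ be the diagonals of $A,A'$. Since $N(\alpha,\varepsilon)=\varepsilon N(\alpha,1)$ is convex,
$$AE+A'E=P+\sum_jN\big(\alpha_j,\varepsilon_j(a^{\alpha_j}+a'^{\,\alpha_j})\big).$$
The equations $\alpha_j\cdot\log a''=\log(a^{\alpha_j}+a'^{\,\alpha_j})$ have a solution $a''$ by linear independence. Then $AE+A'E=A''E$.

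4. (See [10].) For $q\in\operatorname{int}P$, let $E=\{y\in P:q\cdot y\ge\varepsilon\}$. Then $\beta_E$ satisfies AT, IND and LOC. We shall see that it violates UI when $n\ge2$.

5. Let $\epsilon\in\operatorname{int}P$ and $\rho(C)=C\cap(\overline{\operatorname{conv}}\,C-\epsilon)$. The closed convex hull of $\rho(C)$ is $\overline{\operatorname{conv}}\,C-\epsilon$. Hence $\rho_A\rho_{A'}=\rho_{A+A'}$, and AT and UI hold. This operator agrees with Loridan's on convex sets, but not on all sets. For $n=2$, $C=\{te_1,te_2\}-P$ and large $t$, we have $0\in\rho(C)$ and $0\notin C-\epsilon$.

## 3 Geometry of the solution set in convex problems

The *tolerance function* of a residual operator $\rho$ is

$$h(p)=\inf\{s_T(p):T\in\mathcal C,\ 0\in\rho(T)\},\qquad p\in P^*.$$

It measures how far a rejected alternative must fall short of the best weighted sum. It is positively homogeneous, and $0\le h\le c$ on $\Delta$. By translation,

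$$p\cdot x\le s_C(p)-h(p)\qquad\text{for all }x\in\rho(C),\ p\in P^*.\tag{2}$$

The tolerance function of $\beta_E$ is $\inf_{y\in E}p\cdot y$.

**Lemma 3.1** *Let $\rho,\rho'$ have the tolerance functions $h,h'$. Then $\rho_A$ has the tolerance function $h(Ap)$, and $\rho\rho'$ has the tolerance function $h+h'$. If $P$ is polyhedral, then $s_C$ is continuous on $\Delta$ for every $C\in\mathcal C$, and $h$ is upper semicontinuous on $\Delta$.*

**Proof.** The first statement follows from $s_{AT}(p)=s_T(Ap)$. Applying (2) twice shows that the tolerance function of $\rho\rho'$ is at least $h+h'$. If $0\in\rho(T)$ and $0\in\rho'(T')$, then $T\subset\rho'(T+T')$, so $0\in\rho\rho'(T+T')$. Since $s_{T+T'}=s_T+s_{T'}$, the opposite inequality follows.

A lower semicontinuous convex function that is finite on a polytope is continuous there [19, Theorem 10.2]. This applies to $s_C$ on $\Delta$. Thus $h$ is an infimum of continuous functions. ■

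For an integer $N\ge1$ we put

$$\rho^{[N]}(C)=(\rho_{1/N})^N(C)=N^{-1}\rho^N(NC).$$

By Lemma 3.1, $\rho^{[N]}$ has the same tolerance function as $\rho$. Moreover $(\rho^{[M]})^{[N]}=\rho^{[MN]}$. Axiom AT reads $\rho^{[2]}=\rho$, so it gives $\rho^{[N]}=\rho$ whenever $N$ is a power of $2$.

**Theorem 3.2** *Let $P$ be polyhedral and let $\rho$ be a residual operator satisfying* AT. *For every convex $C\in\mathcal C$,*

$$\rho(C)=\{x:p\cdot x\le s_C(p)-h(p)\text{ for every }p\in\Delta\}.$$

**Proof.** One inclusion is (2). For the other, after a translation, we assume $s_C\ge h$ on $\Delta$ and prove $0\in\rho(C)$.

Fix $\delta>0$ and let $G=C+\delta e$, so that $s_G>h\ge0$ on $\Delta$. For each $p\in\Delta$ there is $T\in\mathcal C$ with $0\in\rho(T)$ and $s_T(p)<s_G(p)$. By continuity and compactness, there are finitely many such sets $T_1,\dots,T_m$ and a number $\eta>0$ with the following property. For every $p\in\Delta$, some $T_i$ satisfies $s_{T_i}(q)<s_G(q)$ for all $q\in\Delta$ with $|q-p|<\eta$.

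Distinct weights are not proportional. By compactness we can choose $R>0$ so large that

$$R\big(|q|-q\cdot p/|p|\big)\ge\max_i\max_\Delta s_{T_i}\qquad\text{for all }p,q\in\Delta\text{ with }|q-p|\ge\eta.$$

Let $Q=RB-P$. Given $p\in\Delta$, put $w=Rp/|p|$ and choose $T_i$ as above. Both for $|q-p|<\eta$ and for $|q-p|\ge\eta$ we have

$$q\cdot w+s_{T_i}(q)\le s_G(q)+R|q|=s_{G+Q}(q).$$

Since $G+Q$ is closed, convex and comprehensive, $w+T_i\subset G+Q$. Hence $w\in\rho(G+Q)$, and (F3) gives $Q\subset\rho(G+Q)$.

Translate this inclusion by the points of $(l-1)G$. By the convexity of $G$,

$$(l-1)G+Q\subset\rho(lG+Q)\qquad\text{for every integer }l\ge1.$$

Therefore $0\in Q\subset\rho^N(NG+Q)$. Since $Q\subset Re-P$, for $N$ a power of $2$ we obtain

$$0\in\rho^{[N]}(G+Q/N)\subset\rho(C)+(\delta+R/N)e.$$

Let $N\to\infty$ and then $\delta\to0$. As $\rho(C)$ is closed, $0\in\rho(C)$. ■

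Thus, up to boundary points, the approximate solutions of a convex problem are the points that are $h(p)$-optimal for some weighted sum $p$. This is a counterpart for approximate solutions of utilitarian characterizations such as Myerson's [16]. The formula has the shape of Hopf's formula [11], and the comparison with large rounded convex sets follows an idea of Weinberger [20].

## 4 The property of additive tolerance

Example 5 shows that AT and the tolerance function do not determine $\rho$ on nonconvex problems. We now prove that they do under LOC. In this section $P$ is arbitrary.

For residual operators $\rho,\rho'$, let $d(\rho,\rho')$ be the infimum of the numbers $t\ge0$ such that

$$\rho(C)\subset\rho'(C)+te\quad\text{and}\quad\rho'(C)\subset\rho(C)+te\qquad\text{for every }C\in\mathcal C.$$

This is the supremum over $C$ of the Hausdorff distance for the norm with unit ball $(e-P)\cap(P-e)$. Composition is $1$-Lipschitz for $d$ in each factor.

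Let $g:\Delta\to[0,\infty)$. We say that $\rho$ *passes the $(\delta,L)$-tests for $g$* if the following hold for all $p\in\Delta$, $C\in\mathcal C$ and $x\in\mathbb R^n$.

**(T1)** If $x\in\rho(C)$, there is $y\in LB$ with $x+y\in C$ and $p\cdot y\ge g(p)-\delta$.

**(T2)** If $x+K_p\subset C$, where $K_p=\{y\in LB:p\cdot y\le g(p)+\delta\}$, then $x\in\rho(C)$.

Both properties persist when $L$ increases.

**Lemma 4.1**

1. *If $\rho$ passes the $(\delta,L)$-tests for $g$, so does every $\rho^{[M]}$.*
2. *If $\rho$ satisfies* LOC, *then its tolerance function $h$ is continuous on $\Delta$, and for every $\delta>0$ there is $L>0$ such that $\rho$ passes the $(\delta,L)$-tests for $h$.*

**Proof.** 1. For (T1), apply the test $M$ times with the same $p$, add the vectors $y$, and rescale. For (T2), convexity of $K_p$ shows that $x+lK_p\subset C$ implies $x+(l-1)K_p\subset\rho(C)$. Apply this $M$ times and rescale.

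2. Let $r$ correspond to $\delta/2$ in LOC, and put $L=r+\delta|e|$. We may take $x=0$. If $0\in\rho(C)$, then

$$0\in\rho(F_C-P),\qquad\text{where }F_C=(C\cap rB)+\tfrac\delta2e\subset LB.$$

By the definition of $h$, some $y\in C\cap rB$ has $p\cdot y\ge h(p)-\delta/2$. This gives (T1).

Choose $T$ with $0\in\rho(T)$ and $s_T(p)\le h(p)+\delta/2$. Then $F_T\subset K_p$, which gives (T2). The set $F_T-P$ also shows that $h(q)\le h(p)+\delta+L|q-p|$ for every $q\in\Delta$. Since $L$ does not depend on $p$, the function $h$ is continuous. ■

The next estimate is a geometric form of the doubling of variables of Crandall and Lions [8]. It is also close to Blackwell's approachability argument [5].

**Lemma 4.2** *If $\rho$ and $\rho'$ pass the $(\delta,L)$-tests for the same $g$, then*

$$d(\rho^{[N]},\rho'^{[N]})\le2\delta+\frac{3L(1+|e|)}{\sqrt N}.$$

**Proof.** Put $L'=2L(1+|e|)$, $R=L'\sqrt N$ and $\kappa=L'^2/(2R)$. We claim that, for $C,D\in\mathcal C$,

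$$C+RB\subset D\quad\Longrightarrow\quad\rho(C)+RB\subset\rho'(D)+(2\delta+\kappa)e.\tag{3}$$

By (F3) it suffices to consider a point $x+w$ with $x\in\rho(C)$, $w=Rp/|p|$ and $p\in\Delta$. Take $y$ from (T1). For an arbitrary $y'\in K_p$, write

$$y'-y=z+te,\qquad t=p\cdot(y'-y)\le2\delta.$$

Then $z$ is orthogonal to $w$ and $|z|\le L'$. Hence $|w+z|\le R+\kappa$, and $w+z\in RB+\kappa e-P$. It follows that

$$x+w+y'=(x+y)+(w+z)+te\in D+(2\delta+\kappa)e.$$

Now (T2) for $\rho'$ proves (3).

Starting from $C+RB\subset C+Re$, apply (3) $N$ times. This gives

$$\rho^N(C)\subset\rho'^N(C)+(R+N\kappa+2N\delta)e,\qquad R+N\kappa=\tfrac32L'\sqrt N.$$

Rescale by $1/N$ and exchange $\rho$ and $\rho'$. ■

**Lemma 4.3** *Every continuous $h:\Delta\to[0,\infty)$ is the tolerance function of a residual operator satisfying* LOC.

**Proof.** For $p\in\Delta$ and an integer $k\ge1$, let

$$T_{p,k}=\{y\in r_kB:p\cdot y\le h(p)+1/k\}.$$

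We choose radii with $r_{k+1}\ge r_k+|e|$, so large that for all $p,q\in\Delta$ the set $T_{p,k}$ contains a point $y$ with $q\cdot y\ge h(q)$. This is possible for the following reason. There is $\eta>0$ such that $y=(h(p)+1/k)e$ works whenever $|q-p|<\eta$. Otherwise put $w=q-p$ and $y=\eta^{-2}(\max h)(w-(p\cdot w)e)$, so that $p\cdot y=0$ and $q\cdot y\ge\max h$. For fixed $k$, these points are bounded uniformly in $p$ and $q$.

Let $M(C)$ be the set of the points $x$ with $x+T_{p,k}\subset C$ for some $p$ and $k$. It is comprehensive, and $C-r_1e\subset M(C)\subset C$. Hence $\rho(C)=\operatorname{cl}M(C)$ is a residual operator. Its tolerance function is at least $h$ by the choice of the radii. It is at most $h$, as the sets $T_{p,k}-P$ show.

Fix an integer $K\ge1$ and let $x\in\rho(C)$. By (F2), $x-e/K+T_{p,k}\subset C$ for some $p$ and $k$. For $l=\min(k,K)$ we have $T_{p,l}-e/K\subset T_{p,k}-P$. Consequently

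$$x-2e/K+T_{p,l}\subset C\cap\big(x+(r_K+2|e|)B\big).$$

This proves LOC with $\delta=2/K$. ■

**Theorem 4.4** *For every continuous $h:\Delta\to[0,\infty)$ there is exactly one residual operator $\pi_h$ that satisfies* AT *and* LOC *and has the tolerance function $h$. Every residual operator satisfying* AT *and* LOC *is of this form.*

*Moreover, if $\rho$ satisfies* LOC *and has the tolerance function $h$, then $d(\rho^{[N]},\pi_h)\to0$.*

**Proof.** Let $\rho$ satisfy LOC and have the tolerance function $h$. Such an operator exists by Lemma 4.3. Given $\delta>0$, Lemmas 4.1 and 4.2 provide $L$ with

$$d(\rho^{[N]},\rho^{[MN]})\le2\delta+3L(1+|e|)/\sqrt N\qquad\text{for all }M,N.$$

Comparing both $\rho^{[N]}$ and $\rho^{[M]}$ with $\rho^{[MN]}$, we see that $(\rho^{[N]})$ is a Cauchy sequence. The Hausdorff distance on closed sets is complete, so the sequence converges to a residual operator $\pi_h$. The tolerance function of $\pi_h$ is $h$, because tolerance functions differ on $\Delta$ by at most the distance $d$. By Lemma 4.2, the limit does not depend on the choice of $\rho$.

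Passing to the limit in $\rho^{[N]}\rho^{[N]}=(\rho^{[2N]})_2$ gives AT.

LOC is clearly preserved by rescaling and by limits for $d$. It is also preserved by composition. Indeed, let $r$ correspond to $\delta$ for both $\rho$ and $\rho'$. If $C\cap(x+2rB)\subset D$, then $\rho(C)\cap(x+rB)\subset\rho(D)+\delta e$. So $x\in\rho'\rho(C)$ implies $x-2\delta e\in\rho'\rho(D)$. Hence $\pi_h$ satisfies LOC.

Finally, let $\rho$ satisfy AT and LOC. Its tolerance function $h$ is continuous by Lemma 4.1, and $\rho=\rho^{[2^k]}\to\pi_h$. ■

**Remark 4.5** For $P=\mathbb R^n_+$, the operator $\pi_h$ is pairwise if and only if $h$ is concave. The tolerance function of $\beta_E$ is always concave. Conversely, a continuous concave $h$ is the tolerance function of $\beta_E$ for the convex set $E=\{y:p\cdot y\ge h(p)\text{ for all }p\in\Delta\}$, and then $\pi_h=\beta_E$ by uniqueness. So AT and LOC admit many solutions that no improvement set describes. UI will exclude all of them.

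## 5 Which approximate solutions are compatible with changes of units?

From now on $P=\mathbb R^n_+$. By Lemma 3.1, UI has the following consequence: for all positive diagonal $A,A'$ there is a positive diagonal $A''$ such that

$$h(Ap)+h(A'p)=h(A''p)\qquad\text{for every }p\in\operatorname{int}P.\tag{4}$$

We solve this functional equation without assuming continuity. Once the translates of the unknown function are shown to span a space of finite dimension, the argument is related to the classical description of such spaces [2].

**Lemma 5.1** *Let $h$ be upper semicontinuous and positively homogeneous on $\operatorname{int}P$, with $0\le h(p)\le c\sum_ip_i$. If $h$ has property (4), then*

$$h(p)=\sum_{j=1}^kc_j\,p^{\alpha_j}\qquad\text{on }\operatorname{int}P,$$

*where $0\le k\le n$, $c_j>0$, and $\alpha_1,\dots,\alpha_k\in\Delta$ are linearly independent.*

**Proof.** We may assume $h\ne0$. Put $f(u)=h(\exp u_1,\dots,\exp u_n)$ and $U_vf=f(\cdot+v)$. By (4) and homogeneity, the orbit $\Omega=\{U_vf:v\in\mathbb R^n\}$ is closed under sums and positive multiples. Let $V$ be its linear span.

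*Step 1: $\dim V\le n$.* We first show:

$(*)$ if $v_l\to v$ and $U_{v_l}f$ converges locally uniformly to an upper semicontinuous $\varphi$, then $\varphi=U_vf$.

Indeed, $\varphi(u)=\lim f(u+v_l)\le f(u+v)$. On the other hand, $f(u+v)=\varphi(u+v-v_l)+o(1)$, which gives $f(u+v)\le\varphi(u)$.

By $(*)$ the subgroup $\Sigma=\{v:U_vf=f\}$ is closed. Hence $\mathbb R^n/\Sigma$ is a manifold of dimension at most $n$.

Let $g_1,\dots,g_k\in\Omega$ be linearly independent, and put $g_a=\sum a_ig_i\in\Omega$ for $a\in(0,\infty)^k$. Since $f$ is locally bounded, $g_a$ depends continuously on $a$ for locally uniform convergence. By $(*)$, each set

$$O_m=\{a:g_a=U_vf\text{ for some }v\text{ with }|v|\le m\}$$

is closed in $(0,\infty)^k$. By Baire's theorem some $O_m$ contains an open ball. On that ball the map $a\mapsto v+\Sigma$ is well defined and injective. It is continuous by $(*)$ and compactness. Invariance of domain now gives $k\le n$.

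*Step 2: the translations are simultaneously diagonalizable on $V$.* The convex cone $\Omega$ spans $V$, so it has an interior point. The linear maps $U_v$ act transitively on $\Omega$, so $\Omega$ is open in $V$.

Let $\mathfrak A$ be the commutative algebra of operators on $V$ spanned by the group $\Gamma=\{U_v|_V\}$. The map $M\mapsto Mf$ from $\mathfrak A$ to $V$ is onto. It is injective, because $Mf=0$ implies $MU_vf=0$ for all $v$. It carries $\Gamma$ onto $\Omega$, so $\Gamma$ is open in $\mathfrak A$. Since $\exp M=(\exp(M/m))^m$, we obtain $\exp\mathfrak A\subset\Gamma$.

No nonzero $M\in\mathfrak A$ can satisfy $I+tM\in\exp\mathfrak A$ for all $t$ of large absolute value. Otherwise $f+tMf\ge0$ for all such $t$, and $Mf=0$. This excludes nonzero nilpotent elements, so $\mathfrak A$ is a product of copies of $\mathbb R$ and $\mathbb C$. It also excludes a factor $\mathbb C$: take for $M$ the unit of that factor.

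Thus $\mathfrak A\cong\mathbb R^k$, with $k=\dim V$. Every element of $\Gamma$ is an invertible square, so $\Gamma=\exp\mathfrak A=(0,\infty)^k$.

*Step 3: the form of $f$.* Let $J_1,\dots,J_k$ be the coordinate idempotents of $\mathfrak A$. Write $U_v=\sum_j\chi_j(v)J_j$ and $f_j=J_jf\ne0$. All combinations of the $f_j$ with positive coefficients lie in $\Omega$, so $f_j\ge0$. Since $f=\sum f_j$, also $f_j\le f$.

From $f_j(u+v)=\chi_j(v)f_j(u)$ we get $f_j=c_j\chi_j$ with $c_j>0$. The function $\log\chi_j$ is additive and locally bounded above, hence linear. We write $\chi_j(v)=\exp(\alpha_j\cdot v)$, and we have

$$c_j\exp(\alpha_j\cdot v)\le c\sum_i\exp v_i\qquad\text{for all }v.$$

Taking $v=te$ with $t\to\pm\infty$, and $v=-te_i$ with $t\to+\infty$, shows that $\alpha_j\in\Delta$. Finally, $\Gamma=(0,\infty)^k$ means that $v\mapsto(\alpha_j\cdot v)_j$ is onto $\mathbb R^k$. So the $\alpha_j$ are linearly independent. ■

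For $p\in\operatorname{int}P$, the weighted inequality of the means gives

$$\inf\{p\cdot y:y\in N(\alpha,\varepsilon)\}=\varepsilon\,p^\alpha/\alpha^\alpha.\tag{5}$$

Hence the functions in Lemma 5.1 are exactly the tolerance functions, on $\operatorname{int}P$, of the operators $\beta_E$ with $E$ a Nash sum.

Next we show that under IND the constants in the tests depend only on the tolerance function. This uniformity will make AT superfluous.

**Lemma 5.2** *Let $g\ge0$ be continuous and positively homogeneous on $P$, and let $\delta>0$. There is $L=L(g,\delta)$ such that every residual operator that satisfies* IND, *and whose tolerance function agrees with $g$ on $\operatorname{int}P$, passes the $(\delta,L)$-tests for $g$.*

**Proof.** Let $\rho$ be such an operator and $h$ its tolerance function. By upper semicontinuity, $h\ge g$ on $P$. Put $b=\max_\Delta g$, fix $0<\gamma<1/n$, and let $p\in\Delta$. We may take $x=0$.

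Let $0\in\rho(C)$, and obtain $\tilde p$ from $p$ by setting to zero the coordinates smaller than $\gamma$. By IND and (2), some $y\in C\cap P$ has $\tilde p\cdot y\ge g(\tilde p)$. Set to zero the coordinates of $y$ outside the support of $\tilde p$, and scale $y$ down if necessary. The resulting point $y\in C$ satisfies

$$p\cdot y=g(\tilde p),\qquad|y|\le b/\gamma.$$

Now put $p'=(1-\gamma)p+(\gamma/n)e\in\operatorname{int}P$. Choose $T$ with $0\in\rho(T)$ and $s_T(p')\le g(p')+\gamma$. By IND, $0\in\rho((T\cap P)-P)$. Every $y\in T\cap P$ satisfies

$$p\cdot y\le\frac{g(p')+\gamma}{1-\gamma},\qquad|y|\le\frac{n(b+1)}\gamma.$$

By uniform continuity we can choose $\gamma$, depending only on $g$ and $\delta$, so that $g(\tilde p)\ge g(p)-\delta$ and $(g(p')+\gamma)/(1-\gamma)\le g(p)+\delta$ for all $p\in\Delta$. Then (T1) and (T2) hold with $L=n(b+1)/\gamma$. ■

We can now prove the main result.

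**Theorem 5.3** *Let $P=\mathbb R^n_+$. Let $\sigma$ be a nontrivial solution map satisfying* NEM, WAC, OC, CCA *and* TI, *with residual operator $\rho$. The following statements are equivalent.*

1. *$\rho$ satisfies* UI *and* IND.
2. *$\rho$ satisfies* UI, AT *and* LOC.
3. *There is a Nash sum $E$ such that $\rho(C)=C-E$ for every $C\in\mathcal C$.*

*In this case the pairs $(\alpha_j,\varepsilon_j)$ are unique up to their order, and for every $S\in\mathcal S$*

$$\{x\in S:(x+E)\cap S=\varnothing\}\subset\sigma(S)\subset\{x\in S:(x+\operatorname{int}E)\cap S=\varnothing\}.$$

**Proof.** Example 3 shows that 3 implies 1 and 2.

Assume UI. By Lemmas 3.1 and 5.1, the tolerance function $h$ agrees on $\operatorname{int}P$ with a function $g(p)=\sum_jc_jp^{\alpha_j}$, which is continuous on $P$. By (5) there is a Nash sum $E$ such that the tolerance function of $\beta_E$ also agrees with $g$ on $\operatorname{int}P$.

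Suppose that 2 holds. Both $\rho$ and $\beta_E$ satisfy AT and LOC. Their tolerance functions are continuous on $\Delta$, hence equal, and Theorem 4.4 gives $\rho=\beta_E$.

Suppose that 1 holds. By UI there is a positive diagonal $A$ with $\rho\rho=\rho_A$. Then $h(Ap)=2h(p)$ and, by induction,

$$\rho=(\rho_{A^{-m}})^N,\qquad N=2^m.$$

Put $\tau=\rho_{NA^{-m}}$. This operator satisfies IND, has the tolerance function $Nh(A^{-m}p)=h(p)$, and satisfies $\tau^{[N]}=\rho$. By Lemma 5.2, both $\tau$ and $\beta_E$ pass the $(\delta,L)$-tests for $g$, with $L$ independent of $m$. Since $\beta_E^{[N]}=\beta_E$, Lemma 4.2 gives

$$d(\rho,\beta_E)\le2\delta+3L(1+|e|)\,2^{-m/2}.$$

Letting $m\to\infty$ and then $\delta\to0$, we obtain $\rho=\beta_E$.

The parameters are unique by (5), because monomials with distinct exponents are linearly independent. The two inclusions are (1), since $\operatorname{int}(S-E)=S-\operatorname{int}E$. ■

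Example 4 has the tolerance function $\varepsilon\min_i(p_i/q_i)$. For $n\ge2$ this function is not smooth on $\operatorname{int}P$, so that example violates UI.

Example 5 shows that locality cannot be dropped from Theorem 5.3. On convex problems, however, its only role is to control the weights that ignore some objective.

**Corollary 5.4** *Let $\rho$ be a residual operator satisfying* AT *and* UI. *There is a Nash sum $E$ such that, for every convex $C\in\mathcal C$,*

$$\rho(C)=\{x\in C-E:p\cdot x\le s_C(p)-h(p)\text{ for every }p\in\Delta\setminus\operatorname{int}P\}.$$

*If $h$ is continuous on $\Delta$, then $\rho(C)=C-E$ for every convex $C\in\mathcal C$.*

**Proof.** Choose $E$ by Lemma 5.1 and (5). Then $s_{C-E}=s_C-h$ on $\Delta\cap\operatorname{int}P$. Since $s_{C-E}$ is continuous on $\Delta$, the inequalities of Theorem 3.2 for these weights define exactly $C-E$. If $h$ is continuous, they imply the remaining inequalities. ■

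We conclude by singling out the two extreme members of the family. The first axiom asks that every point close to an exact solution be accepted. The second asks that any two choices of units lead to comparable standards of accuracy.

**ROB** (*robustness*) There is $\delta>0$ such that, for every $S\in\mathcal S$, the set $\sigma(S)$ contains all points of $S$ at distance less than $\delta$ from $\mathrm{WMax}(S,P)$.

**NES** (*nestedness*) For all positive diagonal $A,A'$, either $\rho_A(C)\subset\rho_{A'}(C)$ for every $C$, or $\rho_{A'}(C)\subset\rho_A(C)$ for every $C$.

**Theorem 5.5** *Let $P=\mathbb R^n_+$, and let $\sigma$ be nontrivial and satisfy the basic axioms.*

1. *Assume* IND *or* LOC. *Then* UI *and* ROB *hold if and only if $\rho(C)=C-\epsilon$ for some $\epsilon\in\operatorname{int}P$ and all $C$. That is, up to boundary points, $\sigma$ is Loridan's solution.*
2. AT, LOC *and* NES *hold if and only if $\rho$ is the identity or $\rho=\beta_{N(\alpha,\varepsilon)}$ for some $\alpha\in\Delta$ and $\varepsilon>0$. In the latter case, up to boundary points,*

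$$\sigma(S)=\Big\{x\in S:\prod_{i=1}^n(y_i-x_i)^{\alpha_i}\le\varepsilon\ \text{ for every }y\in S\cap(x+\operatorname{int}P)\Big\}.$$

**Proof.** 1. For $C\in\mathcal C$, the set $\mathrm{WMax}(C,P)$ is the boundary of $C$. So ROB gives $\rho(C)+\delta B\subset C$, and $h(e_i)>0$ for every $i$. By UI, $\rho\rho=\rho_A$ for some $A$, and $h(Ae_i)=2h(e_i)$ forces $A=2I$. Thus AT holds, and Theorem 5.3 gives $\rho=\beta_E$ for a Nash sum $E$.

The infimum of $y_i$ over $N(\alpha,\varepsilon)$ is positive only when $\alpha=e_i$. Since $h(e_i)=\inf_Ey_i>0$, every $e_i$ occurs among the $\alpha_j$. By linear independence no other exponent occurs, so $E=\epsilon+P$ with $\epsilon\in\operatorname{int}P$.

Conversely, let $\rho(C)=C-\epsilon$. UI holds by Example 2. If $x\in S$, $w\in\mathrm{WMax}(S,P)$ and $|x-w|<\min_i\epsilon_i$, then $x+\epsilon\in w+\operatorname{int}P$. Hence $x+\epsilon\notin S-P$, and $x\in\sigma(S)$ by (1).

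2. The listed operators satisfy the three axioms, because a change of units only changes $\varepsilon$.

Conversely, assume the three axioms. If $h=0$, then $\rho$ is the identity by Theorem 4.4. Otherwise define $f\ne0$ and $U_v$ as in Lemma 5.1, and fix $v$. By NES, the two sets

$$\{\lambda>0:\lambda U_vf\ge f\},\qquad\{\lambda>0:\lambda U_vf\le f\}$$

cover $(0,\infty)$. They are relatively closed and neither is the whole half-line, so they meet. Thus every translate of $f$ is a positive multiple of $f$. Property (4) follows, and Lemma 5.1 applies with $k=\dim V=1$. By (5) and Theorem 4.4, $\rho=\beta_{N(\alpha,\varepsilon)}$. ■

For $n=1$ both parts of Theorem 5.5 lead to the usual $\varepsilon$-optimal solutions. For $n\ge2$ the two families are disjoint. Under the basic axioms, AT, LOC and UI, a nontrivial solution can therefore accept a uniform neighbourhood of the weakly efficient frontier, or rank errors independently of the units, but it cannot do both.
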